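# Beating Greedy under Edge Arrivals with Less than One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edges of an unweighted bipartite graph arrive online in adversarial order, no algorithm beats the ratio $\frac12$ of Greedy (Gamlath et al., FOCS 2019). The barrier can be passed if every edge is realized independently with a *known* probability (Gravin, Tang, and Wang, ICALP 2021). We show that almost none of this knowledge is needed.

We work in the $p$-sample model of Gravin, Li, and Tang. The probabilities are unknown, and each potential edge reveals one sample with probability $p$. For every $p>0$ we give an algorithm with competitive ratio $\frac12+\Omega(p^{C})$ on unweighted bipartite graphs, where $C$ is a large absolute constant. The arrival order is fixed in advance and is unknown to the algorithm. No algorithm exceeds $\frac12+O(p^{1/3})$, so the best advantage over Greedy is $p^{\Theta(1)}$ as $p\to0$. As a by-product, we obtain the ratio $\frac12+\Omega(\Delta^{-5})$ without samples on bipartite graphs of known maximum degree $\Delta$.

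## 1 Introduction

Matching with edge arrivals is a basic multi-choice version of the prophet inequality. Every potential edge of a bipartite graph is a box with an independent random value. The boxes are opened one at a time, and the algorithm must accept or discard each on the spot, keeping the accepted edges a matching. The prophet takes the best matching in hindsight. We consider values in $\{0,1\}$, so the goal is a large matching in the realized graph.

Greedy accepts every realized edge that fits, and it is $\frac12$-competitive with no prior information. Whether randomization helps was open for a long time, until Gamlath, Kapralov, Maggiori, Svensson, and Wajc [10] proved that it does not. Gravin, Tang, and Wang [12] then obtained the ratio $0.503$ when all edge probabilities are known. It is natural to ask how much of this prior information is really needed.

Sample-based prophet inequalities, introduced by Azar, Kleinberg, and Weinberg [2], make this question precise. One sample per distribution gives the optimal ratio $\frac12$ for a single choice [20], for matroids [1], and for weighted matching with vertex arrivals and XOS auctions [8, 16]. Gravin, Li, and Tang [11] went below one sample. In their model each distribution is sampled only with probability $p$, and the optimal single-choice ratio is $\frac{p}{1+p}$. For edge arrivals, the known single-sample algorithms [7, 17] handle general weights and have ratios well below $\frac12$. We know of no earlier algorithm that beats Greedy on unweighted graphs from a single sample per edge.

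### 1.1 Our Contributions

**Model and Result.** We study unweighted bipartite matching with edge arrivals in the $p$-sample model of [11]. The algorithm knows $p$ and sees the samples. It knows neither the edge probabilities nor the arrival order, which is fixed before any randomness is drawn.

Our main result is that *every* positive sampling rate breaks the barrier of [10]: there is an algorithm with ratio $\frac12+\Omega(p^C)$, whatever the size of the graph. Conversely, the advantage over $\frac12$ is $O(p^{1/3})$. So a constant advantage is possible exactly when $p$ is bounded away from zero. Taking all edge probabilities in $\{0,1\}$ gives the same result for an adversarial graph of which a random $p$-fraction is shown in advance.

The advantage we prove is numerically tiny. Our unoptimized exponent is $C=15050$, so the improvement over [12] lies in the information used and not in the constant. Some restriction on the values is necessary, since with arbitrary values a star already limits the ratio to $\frac p{1+p}\le\frac12$ [11].

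One component of the algorithm uses no samples. It has ratio $\frac12+\Omega(\Delta^{-5})$ on bipartite graphs of known maximum degree $\Delta$. The best earlier advantage that we know of for general $\Delta$ is exponentially small [6], and [10] bounds the advantage by $O(1/\Delta)$.

**Techniques.** A sparse sample says almost nothing about vertices of low degree. We therefore show that every graph that is hard without samples is dense enough to be learned.

First, we perturb Greedy. We drop a few of its edges and let their endpoints look for new partners along alternating paths. A quadratic potential shows that this beats $\frac12$ unless the vertex set $C$ of the greedy matching is *dense*, meaning that it is nearly covered by edge weights that are individually small and have bounded load.

Second, we learn from the sample a set $W$ that nearly contains any given dense set. If $W$ is noticeably larger than the maximum matching, we beat $\frac12$ by reserving a random part of the vertices and matching it almost perfectly with the algorithm of Blikstad, Svensson, Vintan, and Wajc [5].

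If both attempts fail, then $W\approx C$, and the sample has revealed an almost minimum vertex cover. We can then delete all edges inside $W$ at almost no cost and perturb Greedy again. A second failure would produce many dense vertices outside $C$, which makes reserving profitable.

### 1.2 Further Related Works

Gravin and Wang [13] studied weighted bipartite matching with edge arrivals and known distributions. Kaplan, Naori, and Raz [17] studied weighted matching with a random sample of an adversarial input, and Hebbar et al. [15] treat further online problems with such a sample. Faw, Singla, and Wang [9] obtain near-optimal allocations from a $p$-fraction of samples when all capacities are large. In matching, all capacities equal one.

Several of our ingredients have predecessors.

- Konrad, Magniez, and Mathieu [18] exploited the short augmenting paths that exist when Greedy is tight. Guruganesh and Singla [14] dropped random greedy edges to beat $\frac12$ online. Both works rely on a random arrival order.
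- Keeping a bounded-degree subgraph of a sample, so that few other edges pass the same degree test, follows Bernstein [3] and the sparsifiers of Bernstein and Stein [4].
- Treating a real edge as it would have been treated in the sample goes back to Korula and Pál [19]. The martingale form that we use is close to [9].

## 2 Preliminaries

**$p$-Sample Matching with Edge Arrivals.** The boxes are the edges of a simple bipartite graph. Box $e$ holds an independent value $X_e\in\{0,1\}$ with an unknown distribution, and the edge is *realized* if $X_e=1$. Independently for each $e$, with probability $p$, the algorithm is told $e$ and an independent copy $\hat X_e$ of $X_e$. The boxes then arrive in an order that was fixed in advance.

An algorithm is $\alpha$-competitive if the expected size of its matching is at least $\alpha$ times the expected size of a maximum matching of the realized edges.

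**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for every $p\in(0,1]$, unweighted bipartite matching with edge arrivals has a $(\frac12+cp^C)$-competitive $p$-sample algorithm. No algorithm has ratio above $\frac12+O(p^{1/3})$.*

We analyze the algorithm in a simpler model.

**Fixed-Graph Model.** Fix a bipartite graph $G=(V,E)$ with ordered edges, and a maximum matching $M^*$ of size $\nu=\nu(G)\ge1$. A *procedure of rate $q$* first receives a set $S$ containing each edge independently with probability $q$. The edges of $E\setminus S$ then arrive in order, and only these can be matched. The *advantage* of a procedure $A$ is
$$\mathrm{adv}(A)=\mathbb E[\text{size of the matching of }A]-\nu/2 .$$

**Claim 2.1.** *Suppose that a random choice among procedures of rates at most $p$ has expected advantage at least $\delta\nu$ on every ordered bipartite graph. Then there is a $(\frac12+\delta)$-competitive $p$-sample algorithm.*

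*Proof.* Choose the procedure, and let $q$ be its rate. Put each sampled box in a set $R$ with probability $q/p$. Define $Z_e=\hat X_e$ for $e\in R$ and $Z_e=X_e$ otherwise.

The graph $G=\{e:Z_e=1\}$ has the law of the realized graph, and it is independent of $R$ and of the chosen procedure. We know $S=G\cap R$ in advance. The edges of $G\setminus S$ are exactly the realized edges outside $R$. So we can run the procedure on $G$, and averaging over $G$ proves the claim. □

For edge weights $x$, write $x(u)=\sum_{e\ni u}x_e$. We also write $t^+=\max(t,0)$.

**Definition 2.1 (Dense set).** *A set $U\subseteq V$ is $\rho$-dense if there is $x:E\to\mathbb R_{\ge0}$ such that*
$$x(u)\le2\ \text{ for all }u\in V,\qquad \sum_e x_e^2\le\rho\nu,\qquad \sum_{u\in U}(1-x(u))^+\le4\sqrt\rho\,\nu .$$

By König's theorem, a subgraph of $G$ with maximum degree $d$ has at most $d\nu$ edges. The only other outside result that we need is the following.

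**Theorem 2.2 (Blikstad, Svensson, Vintan, and Wajc [5]).** *There is an online algorithm with the following guarantee. Suppose that the edges of a simple graph with known degree bound $\Delta\ge2$ arrive in a fixed order. The algorithm outputs a matching that contains each edge with probability at least $1/(\Delta+O(\Delta^{3/4}\log^{1/2}\Delta))$.*

**Roadmap.** Section 3 treats the problem without samples. Section 4 shows how to learn and use dense sets. Section 5 combines the two into the algorithm of Theorem 2.1, and Section 6 proves the hardness result.

## 3 Perturbing Greedy

Our first procedure simulates Greedy. A vertex is *covered* once the simulated Greedy has matched it.

The procedure moves tokens, which are born in pairs called *families*. A token on a covered vertex means that the vertex has given up its greedy edge and wants a new partner. A token on an uncovered vertex means that the vertex has been taken as such a partner.

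Fix $\gamma\in(0,\frac12]$ and let $\varepsilon=\gamma^3$. The *level* $z_u$ is the expected number of tokens on $u$, divided by $\varepsilon$. Expectations are over the procedure's own coins, so levels are deterministic functions of the edges seen so far. They can be computed by storing the expected number of families on each pair of vertices.

**Definition 3.1 (Token$(\gamma)$).** *Start with no tokens, and handle each arriving edge $e$ as follows.*

1. *If both ends are covered, do nothing.*
2. *If $e=ac$ with $a$ covered and $c$ uncovered, let*
$$x_e=\min\Big\{z_a,\ 1-z_c,\ \tfrac12(z_a-z_c+\gamma)^+\Big\}.$$
*If $x_e>0$, each token on $a$ independently crosses to $c$ with probability $x_e/z_a$. Each crossing proposes a copy of $e$.*
3. *If $e=cd$ with both ends uncovered, Greedy takes $e$. Let $\varepsilon m$ be the expected number of families with tokens on both $c$ and $d$, and let*
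$$w=\tfrac12(1-z_c-z_d+2m)^+.$$
*Families with tokens on both $c$ and $d$ die. Every other token on $c$ or $d$ jumps to the opposite end of $e$. With probability $\varepsilon w$, a new family is born with one token on each end. Propose $e$ if there was no token on $c$ or $d$ and no birth.*

*A proposal is accepted if both of its ends are still free in the output matching.*

Set $x_e=0$ for edges that fall under steps 1 and 3. Step 2 moves $x_e$ units of level from $a$ to $c$. In step 3, with $r_e=w-m$, the new levels are
$$z'_c=z_d+r_e,\qquad z'_d=z_c+r_e. \tag{1}$$
They are nonnegative, and one of two cases holds:
$$z'_c+z'_d=1,\qquad\text{or}\qquad z'_c+z'_d\ge1\ \text{ and }\ r_e\le0. \tag{2}$$
Hence all levels stay in $[0,1]$.

The two tokens of a family never share a vertex. Indeed, one of them is always on a covered left vertex or an uncovered right vertex, and the other is always on a covered right vertex or an uncovered left vertex. This is our one essential use of bipartiteness.

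We will also run Token on subgraphs of $G$, so we state its guarantee for an arbitrary subgraph. Density is always measured in $G$.

**Theorem 3.1.** *Run Token$(\gamma)$ on a subgraph $G'$ of $G$. Let $C$ be the final set of covered vertices, and let $a(G')$ be the expected size of the output minus $\nu(G')/2$. Then:*

1. *$a(G')\ge-10\gamma^6\nu$.*
2. *If $a(G')\le\gamma^5\nu$, then $|C|\le\nu(G')+24\gamma^5\nu$ and $C$ is $5\gamma$-dense.*

*Proof.* Let $M$ be the greedy matching, let $D=|C|-\nu(G')\ge0$, and let $\bar z$ be the final levels. Put
$$g=\frac12\Big(\sum_{u\notin C}\bar z_u-\sum_{u\in C}\bar z_u\Big).$$
By (1), and because $r_e\le\frac12$,
$$\sum_u\bar z_u=2\sum_{e\in M}r_e\le|M|\le\nu. \tag{3}$$

**Claim 3.1.** $a(G')\ge D/2+\varepsilon g-10\varepsilon^2\nu$.

*Proof.* Say that a family *visits* $e\in M$ if it is born at $e$ or has a token on an end of $e$ when $e$ arrives. Let $N_e$ count these families. The number of proposals is at least
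$$|M|-\sum_{e\in M}N_e+\#\text{crossings}.$$

Let $T_{\rm in}$ and $T_{\rm out}$ count the final tokens inside and outside $C$. Let $J$ count the tokens found on the ends of greedy edges when these edges arrive. After a crossing, a token waits until its vertex is covered, so $\#\text{crossings}=J+T_{\rm out}$. Also,
$$\sum_eN_e=J-\#\text{deaths}+\#\text{births},\qquad T_{\rm in}+T_{\rm out}=2(\#\text{births}-\#\text{deaths}).$$
So there are at least $|M|+(T_{\rm out}-T_{\rm in})/2$ proposals. This bound has expectation $|M|+\varepsilon g$.

Let $P_u$ be the number of proposals at $u$. A rejected proposal is not the first one at one of its ends, so at most $\sum_u(P_u-1)^+$ proposals are rejected. Different families evolve independently, and a sum $N$ of independent indicators satisfies $\mathbb E(N-1)^+\le(\mathbb EN)^2/2$.

- Suppose that $u$ is an end of $e\in M$. Each family visiting $e$ makes at most one proposal at $u$, and other families make none. Thus $P_u\le\max(N_e,1)$, where $\mathbb EN_e\le3\varepsilon$.
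- Suppose that $u\notin C$. Then $P_u$ is the number of final tokens on $u$. They belong to distinct families, and $\mathbb EP_u=\varepsilon\bar z_u$.

By (3), the expected number of rejections is at most $9\varepsilon^2|M|+\varepsilon^2\nu/2\le10\varepsilon^2\nu$. Finally, $|M|-\nu(G')/2=D/2$. □

**Claim 3.2.** *We have $g\ge-D$ and*
$$Q:=\sum_ex_e^2+\sum_{e\in M}r_e^2\le2\gamma\nu+\frac{g+2D}{2\gamma}.$$

*Proof.* Consider the potential $\Phi=\sum_uz_u(1-z_u)$, which starts at zero.

In step 2, if $x_e>0$ then $z_a-z_c\ge2x_e-\gamma$. So $\Phi$ changes by
$$2x_e(z_a-z_c)-2x_e^2\ge2x_e^2-2\gamma x_e .$$
In step 3, by (1) and (2), it changes by
$$2r_e(1-z'_c-z'_d)+2r_e^2\ge2r_e^2 .$$
A covered vertex never gains level, so $\sum_ex_e\le|C|\le2\nu$. The final potential $\bar\Phi$ therefore satisfies
$$Q\le2\gamma\nu+\bar\Phi/2. \tag{4}$$

To bound $\bar\Phi$, fix a maximum matching of $G'$. Each of its edges has an end in $C$, and we call the edge *split* if it has exactly one. Let $C_0$ consist of the covered vertices on no split edge, and $U_0$ of the uncovered vertices on no split edge. Suppose that $k_2$ edges of this matching lie inside $C$ and that $k_0$ vertices of $C$ are unmatched by it. Then $D=k_2+k_0$, so $|C_0|=2k_2+k_0\le2D$.

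Consider a split edge $e=ac$ with $a\in C$. It was handled by step 2, since Greedy would otherwise have covered $c$. After that step, $z_a=0$, or $z_c=1$, or $z_c\ge z_a+\gamma$. Later $z_a$ can only fall and $z_c$ can only rise, so the same condition holds at the end. In particular, $h_e:=\bar z_c-\bar z_a\ge0$.

The vertices $a$ and $c$ contribute at most $h_e$ to $\bar\Phi$ in the first two cases, and at most $\frac12$ in the third. In every case they contribute at most $h_e/(2\gamma)$. Moreover,
$$0\le\sum_{e\text{ split}}h_e+\sum_{u\in U_0}\bar z_u=2g+\sum_{u\in C_0}\bar z_u\le2g+2D .$$
This gives $g\ge-D$ and
$$\bar\Phi\le\frac{2g+2D}{2\gamma}+\frac{|C_0|}4\le\frac{g+2D}\gamma .$$
Substituting in (4) proves the claim. □

Since $\varepsilon\le\frac18$, Claim 3.1 gives
$$a(G')+10\gamma^6\nu\ge D/4+\gamma^3(g+2D).$$
Both terms on the right are nonnegative, which proves part 1.

If $a(G')\le\gamma^5\nu$, the left side is at most $6\gamma^5\nu$. Then $D\le24\gamma^5\nu$ and $g+2D\le6\gamma^2\nu$, so Claim 3.2 gives $Q\le5\gamma\nu$.

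It remains to check that $x$ certifies the density of $C$. Each vertex receives at most one unit of $x$ while uncovered and sends at most one unit afterwards, so $x(u)\le2$. For an end $c$ of $e=cd\in M$, in the notation of (1),
$$x(c)=z_c+(z'_c-\bar z_c)=z'_c+z'_d-r_e-\bar z_c\ge1-r_e-\bar z_c .$$
By (3) and the Cauchy–Schwarz inequality,
$$\sum_{u\in C}(1-x(u))^+\le4\sum_{e\in M}r_e^+\le4\sqrt{\nu Q}\le4\sqrt{5\gamma}\,\nu. \qquad\square$$

This already handles graphs of bounded degree.

**Corollary 3.1.** *On bipartite graphs of maximum degree at most $\Delta$, Token$(\frac1{200\Delta})$ is $(\frac12+(200\Delta)^{-5})$-competitive without samples.*

*Proof.* Otherwise $C$ is $\rho$-dense for $\rho=\frac1{40\Delta}$. Since $|E|\le\Delta\nu$, we get the contradiction
$$\nu\le|C|\le4\sqrt\rho\,\nu+2\sum_ex_e\le4\sqrt\rho\,\nu+2\sqrt{\Delta\rho}\,\nu\le\tfrac6{\sqrt{40}}\,\nu<\nu. \qquad\square$$

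## 4 Learning the Dense Vertices

Fix integers $K$ and $1/\eta$ with $2\le K\le1/\eta$. In this section the sample $S$ has rate $\eta$. Put
$$b=\eta^{-6},\qquad B=Kb/\eta\le\eta^{-8}.$$

**Definition 4.1 (Learn$(K,\eta)$).** *Order all vertex pairs by a fixed rule, unrelated to the arrival order. Scan $S$ in this order and keep each edge that is open. A pair is open if, among the kept edges that precede it, both of its ends have degree below $Kb$ and at least one has degree below $b$.*

*Let $d_u$ be the final kept degree of $u$. Output the loads $\ell_u=d_u/(Kb)\in[0,1]$ and the set $W=\{u:d_u\ge b\}$.*

Once $S$ is known, we can decide whether any arriving edge is open. Let $o_u$ be the number of open edges of $G$ at $u$, and let $L=\sum_u\ell_u$. There are at most $Kb\nu$ kept edges, so $L\le2\nu$.

Whether an edge is open depends only on the sampling of the edges before it. Hence
$$d_u-\eta o_u=\sum_{e\ni u}\mathbf 1[e\text{ open}]\,(\mathbf 1[e\in S]-\eta)$$
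is a sum of martingale differences. It has mean zero and second moment at most $\eta\,\mathbb Eo_u=\mathbb Ed_u$. Summing over $u$ gives
$$\mathbb E[\#\text{open edges}]=\frac{B\,\mathbb EL}2\le B\nu,\qquad \mathbb E\sum_u\Big(\frac{o_u}B-\ell_u\Big)^2\le\frac{2\nu}{Kb}\le\eta^6\nu. \tag{5}$$

The following quantity controls both the accuracy of $W$ and the gain from reserving vertices:
$$\Lambda=\sum_{uv\in M^*}\ell_u\ell_v+\sum_{u\notin V(M^*)}\ell_u .$$

**Theorem 4.1.** *We always have $|W|\le\nu+K^2\Lambda$. Moreover, every fixed $\eta^{10}$-dense set $U$ satisfies*
$$\mathbb E|U\setminus W|\le14\nu/K+4\,\mathbb E\Lambda .$$

*Proof.* The size of $W$ is at most $\nu$, plus the number of edges of $M^*$ inside $W$, plus $|W\setminus V(M^*)|$. Each such edge or vertex contributes at least $K^{-2}$ to $\Lambda$. This proves the first statement.

Let $F=\{u:d_u=Kb\}$. Charge each kept edge to an end that had degree below $b$ when the edge was kept. A vertex $u$ is charged at most $\min(d_u,b)$ times, so the number of kept edges is at most $2\nu b+\sum_{u\notin V(M^*)}d_u$. Therefore
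$$|F|\le L\le4\nu/K+2\Lambda .$$

Let $x$ certify the density of $U$. An edge with an end outside $W$ is open unless its other end lies in $F$. Thus
$$|U\setminus W|\le\sum_{u\in U}(1-x(u))^++\sum_{u\notin W}x(u)\le4\eta^5\nu+2|F|+2\sum_{e\text{ open}}x_e .$$
By the Cauchy–Schwarz inequality and (5), the last sum has expectation at most $\sqrt{B\nu\cdot\eta^{10}\nu}\le\eta\nu$. The second statement follows because $4\eta^5+2\eta\le6/K$. □

Next we turn $\Lambda$ into an advantage. We reserve each vertex with probability close to its load. The open edges between reserved vertices can then be thinned to a nearly regular graph. Put
$$s_u=\frac{\ell_u+\eta}{1+\eta}\in\Big[\frac\eta2,1\Big],\qquad\lambda=\frac{\eta^2}4,\qquad\Delta=(1+\eta)\lambda B\ge\frac{\eta^{-5}}2 .$$

**Definition 4.2 (Reserve$(K,\eta)$).** *Run Learn$(K,\eta)$ and reserve each vertex $u$ independently with probability $s_u$. Handle each arriving edge $uv$ as follows.*

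1. *If neither end is reserved, give the edge to Greedy.*
2. *If both ends are reserved and the edge is open, mark it with probability $\lambda/(s_us_v)$. Pass a marked edge to the algorithm of Theorem 2.2 with degree bound $\lceil\Delta\rceil$, unless one of its ends already has $\lceil\Delta\rceil$ passed edges.*

*Discard all other edges, and output the union of the two matchings.*

**Theorem 4.2.** *There is an absolute constant $c_0\ge1$ such that*
$$\mathrm{adv}(\mathrm{Reserve}(K,\eta))\ge\tfrac12\mathbb E\Lambda-c_0\eta\nu .$$

*Proof.* The two matchings use disjoint sets of vertices, and we bound them separately.

**Unreserved vertices.** Greedy gets at least half as many edges as there are unsampled edges of $M^*$ with no reserved end. Since $s_u\le\ell_u+\eta$, its expected size is at least
$$\frac12\,\mathbb E\sum_{uv\in M^*}(1-\ell_u)(1-\ell_v)-O(\eta)\nu=\frac{\nu-\mathbb EL+\mathbb E\Lambda}2-O(\eta)\nu. \tag{6}$$

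**Reserved vertices.** Let $H$ be the set of open edges outside $S$, and let $h_u\le o_u$ be its degrees. As in (5), $\mathbb E|H|=(1-\eta)B\,\mathbb EL/2$.

Condition on $S$. Each edge of $H$ is marked with probability exactly $\lambda$. If $Y_u$ is the marked degree of $u$, then at most $\sum_u(Y_u-\Delta)^+$ marked edges are not passed.

Given that $u$ is reserved, $Y_u$ is a sum of independent indicators, because the graph is simple. Its mean is $\mu_u=\lambda h_u/s_u$. Any such sum $Y$ with mean $\mu$ satisfies
$$\mathbb E(Y-\Delta)^+\le(\mu-\Delta)^++\mu/\sqrt\Delta .$$
For $\mu\ge\Delta/2$, this follows from $\mathbb E(Y-\mu)^+\le\sqrt\mu/2$. For $\mu<\Delta/2$, apply the inequality $(t-\beta)^+\le t^2/(4\beta)$ with $t=Y-\mu$ and $\beta=\Delta/2$.

The same elementary inequality gives
$$s_u(\mu_u-\Delta)^+\le\lambda B\Big(\frac{o_u}B-\ell_u-\eta\Big)^+\le\frac{\lambda B}{4\eta}\Big(\frac{o_u}B-\ell_u\Big)^2 .$$
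Also $\sum_us_u\mu_u=2\lambda|H|$. Averaging over $S$ and using (5), the expected number of passed edges is at least
$$\lambda\,\mathbb E|H|\Big(1-\frac2{\sqrt\Delta}\Big)-\frac{\lambda B\eta^5\nu}4\ge\lambda B\Big(\frac{\mathbb EL}2-O(\eta)\nu\Big).$$

The passed edges do not depend on the coins of the algorithm of Theorem 2.2. So each of them is matched with probability at least
$$\frac{1-O(\Delta^{-1/5})}{\Delta}\ge\frac{1-O(\eta)}{\lambda B}.$$
The matching on the reserved vertices therefore has expected size at least $\mathbb EL/2-O(\eta)\nu$. Adding (6) completes the proof. □

## 5 Beating One Half

We use the two procedures at a fine scale (index 1) and a coarse scale (index 2). The coarse parameters are
$$K_2=224,\qquad c_1=\frac1{32(K_2^2+8)},\qquad\eta_2=\frac1{\lceil\max(1/p,\ c_0/c_1)\rceil},\qquad\gamma_2=\frac{\eta_2^{10}}5 .$$
The fine parameters are
$$K_1=\lceil35\gamma_2^{-6}\rceil,\qquad\eta_1=K_1^{-5},\qquad\gamma_1=\frac{\eta_1^{10}}5 .$$
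They satisfy $\eta_1\le\eta_2\le p$, $\ c_0\eta_2\le c_1$, $\ c_0\le K_1$, and $22\gamma_2\le c_1$.

**Definition 5.1 (The algorithm).** *Run one of the following procedures, chosen with probability proportional to its weight.*

| | Procedure | Rate | Weight |
|---|---|---|---|
| $A_1$ | Token$(\gamma_1)$ on $G$ | $0$ | $2\gamma_1^{-5}$ |
| $A_2$ | Reserve$(K_1,\eta_1)$ | $\eta_1$ | $2K_1^3$ |
| $A_3$ | Get $W$ from Learn$(K_1,\eta_1)$, then run Token$(\gamma_2)$ on the graph $G'$ of arriving edges with exactly one end in $W$ | $\eta_1$ | $1$ |
| $A_4$ | Reserve$(K_2,\eta_2)$ | $\eta_2$ | $\gamma_2^5$ |

Call $G$ *tight* if
$$\mathrm{adv}(A_1)\le\gamma_1^5\nu\qquad\text{and}\qquad\mathrm{adv}(A_2)\le K_1^{-3}\nu .$$
Let $C$ be the vertex set of the greedy matching of $G$. For the sample $S$ and the set $W$ of $A_3$, define
$$\mathrm{err}=|W\triangle C|+|M^*\cap S|+(|C|-\nu).$$

At most $|C|-\nu$ edges of $M^*$ lie inside $C$. Every other edge of $M^*$ belongs to $G'$, unless it is sampled or meets $W\triangle C$. Hence
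$$\nu(G')\ge\nu-\mathrm{err}. \tag{7}$$

We first show that on a tight graph the sample identifies $C$.

**Claim 5.1.** *If $G$ is tight, then $C$ is $\eta_1^{10}$-dense and $\mathbb E[\mathrm{err}]\le\gamma_2^6\nu$.*

*Proof.* Theorem 3.1 gives the density of $C$ and the bound $|C|-\nu\le24\gamma_1^5\nu$.

The procedures $A_2$ and $A_3$ run Learn with the same parameters. For these parameters, Theorem 4.2 gives
$$\mathbb E\Lambda\le2(K_1^{-3}+c_0\eta_1)\nu\le4K_1^{-3}\nu .$$
Since $|C|\ge\nu$, we have $|W\triangle C|\le|W|-\nu+2|C\setminus W|$. By Theorem 4.1,
$$\mathbb E|W\triangle C|\le(K_1^2+8)\,\mathbb E\Lambda+\frac{28\nu}{K_1}\le\frac{33\nu}{K_1}.$$
The other two terms of $\mathrm{err}$ have total expectation at most $(\eta_1+24\gamma_1^5)\nu\le2\nu/K_1$. Finally, $35/K_1\le\gamma_2^6$. □

**Claim 5.2.** *If $G$ is tight, then $\mathrm{adv}(A_3)+\gamma_2^5\,\mathrm{adv}(A_4)\ge\frac12c_1\gamma_2^5\nu$.*

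*Proof.* Let $a(G')$ be as in Theorem 3.1 for Token$(\gamma_2)$. By (7) and Claim 5.1,
$$\mathrm{adv}(A_3)\ge\mathbb E_S[a(G')]-\tfrac12\gamma_2^6\nu. \tag{8}$$
Call an outcome of $S$ *good* if $\mathrm{err}\le\nu/8$. By Markov's inequality, $S$ is good with probability at least $\frac12$.

**Case 1: $a(G')>\gamma_2^5\nu$ for every good outcome.** We always have $a(G')\ge-10\gamma_2^6\nu$, so (8) gives
$$\mathrm{adv}(A_3)\ge(\tfrac12-11\gamma_2)\gamma_2^5\nu .$$
Theorem 4.2 gives $\mathrm{adv}(A_4)\ge-c_1\nu$. The claim follows from $\frac12-11\gamma_2-c_1\ge\frac12c_1$.

**Case 2: $a(G')\le\gamma_2^5\nu$ for some good outcome.** Fix such an outcome, and let $C'$ be the vertex set of the greedy matching of $G'$. By Theorem 3.1, $C'$ is $\eta_2^{10}$-dense. So is $C$, by Claim 5.1.

Every edge of $G'$ has an end outside $W$. By (7), $|C'\setminus W|\ge\nu(G')/2\ge7\nu/16$. Since $|C\setminus W|\le\nu/8$,
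$$|C\cup C'|\ge\nu+\frac{7\nu}{16}-\frac\nu8\ge\frac{5\nu}4 .$$

Now $C$ and $C'$ are two fixed dense sets. Let $W_4$ and $\Lambda_4$ come from the run of Learn in $A_4$, on its own sample. Applying Theorem 4.1 to each of the two sets gives
$$\nu+K_2^2\,\mathbb E\Lambda_4\ge\mathbb E|W_4|\ge\frac{5\nu}4-\frac{28\nu}{K_2}-8\,\mathbb E\Lambda_4=\frac{9\nu}8-8\,\mathbb E\Lambda_4 .$$
Thus $\mathbb E\Lambda_4\ge4c_1\nu$, and Theorem 4.2 gives $\mathrm{adv}(A_4)\ge c_1\nu$. By (8) and Theorem 3.1, $\mathrm{adv}(A_3)\ge-11\gamma_2^6\nu$. The claim follows from $c_1-11\gamma_2\ge\frac12c_1$. □

**Theorem 5.1.** *On every ordered bipartite graph, the algorithm of Definition 5.1 has expected advantage at least $\frac1{12}c_1\gamma_1^5\gamma_2^5\,\nu$.*

*Proof.* Consider the weighted sum
$$T=2\gamma_1^{-5}\,\mathrm{adv}(A_1)+2K_1^3\,\mathrm{adv}(A_2)+\mathrm{adv}(A_3)+\gamma_2^5\,\mathrm{adv}(A_4).$$
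By Theorems 3.1 and 4.2, the first two terms are at least $-20\gamma_1\nu$ and $-2c_0K_1^{-2}\nu$ on every graph. These two losses add up to at most $3\nu/K_1\le\frac14c_1\gamma_2^5\nu$.

If $G$ is tight, Claim 5.2 therefore gives $T\ge\frac14c_1\gamma_2^5\nu$.

If $G$ is not tight, one of the first two terms exceeds $2\nu$. Each of the last two terms is at least $-\nu/2$, so $T\ge\nu/2$.

The total weight is at most $3\gamma_1^{-5}$. Dividing by it proves the theorem. □

We have $\gamma_2=\Theta(p^{10})$ and $\gamma_1=\Theta(p^{3000})$. Together with Claim 2.1, this proves the algorithmic part of Theorem 2.1, with exponent $15050$.

## 6 Hardness for Small $p$

We use the construction of Gamlath et al. [10], at a size where the sample is likely to miss it entirely.

**Example 6.1.** *Let $k$ be even. The boxes are the pairs $u_jv_l$ with $j,l\ge1$ and $j+l\le k+1$. Box $u_jv_l$ arrives in round $j+l-1$. In instance $I_t$, for $t\in[k]$, the boxes of the first $t$ rounds have value $1$ and all others have value $0$. The maximum matching of $I_t$ has size $t$.*

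**Theorem 6.1.** *No $p$-sample algorithm has ratio above $\frac12+O(p^{1/3})$, even if it knows the boxes and their order.*

*Proof.* Take an $\alpha$-competitive algorithm. Let $y_{jl}$ be the probability that it matches $u_jv_l$ on $I_k$, given that no box is sampled. Without samples, $I_t$ and $I_k$ look the same through round $t$. So the algorithm's conditional expected size on $I_t$ is
$$V_t=\sum_{j+l\le t+1}y_{jl}.$$

Put $\theta_j=(\frac k2+1-j)^+$. Since $y$ is a fractional matching,
$$\sum_{t=1}^kV_t=\sum_{j+l\le k+1}(k+2-j-l)\,y_{jl}\le\sum_{j+l\le k+1}(\theta_j+\theta_l)\,y_{jl}\le2\sum_j\theta_j=\frac{k(k+2)}4 .$$

Some box is sampled with probability at most $pk^2$. Hence $\alpha t\le V_t+pk^2t$ for every $t$. Summing over $t$ gives
$$\alpha\le\frac12+\frac1{2k+2}+pk^2 .$$
Taking $k=\Theta(p^{-1/3})$ completes the proof, and with it the proof of Theorem 2.1. □
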